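# Dividing the Sample into Waves: Second-Order Optimal Experiments for Policy Choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kasy and Sautmann (2019) express the optimal experiment for policy choice as a dynamic program that can be computed only in very small samples. We determine its value in large samples beyond the leading term $C/M$, where $M$ is the sample size. We assume binary outcomes, a fixed number $k\ge3$ of equally costly treatments, independent Beta priors with parameters at least one, and wave sizes set in advance. For every schedule of waves, one explicit sum gives the order of the additional Bayes regret, up to an error $O(M^{-3/2})$. For every fixed number of waves $T\ge2$, a recursion with only three Gaussian treatments gives the exact second-order constant and characterizes the optimal wave sizes. With two waves, the first should have order $M^{2/3}$ units. Matching this design with waves of equal size takes order $M^{1/3}$ waves. About $\log_2\log M$ well-chosen waves are necessary and sufficient to come within $O(M^{-3/2})$ of the fully sequential optimum.

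Keywords: Experimental design, policy choice, batched experiments, Bayes regret
JEL Codes: C11, C44, C93

# 1 Introduction

An organization planning an adaptive experiment has to fix a calendar before it sees any data. How many waves should it run, and how large should each be? Every wave requires another round of data collection, so it matters how much welfare is lost by running only a few.

Kasy and Sautmann (2019) provide the framework for this question. Their experimenter assigns treatments in waves and then picks one treatment to implement. They characterize the best design by backward induction and solve an example with ten units, in which a roughly even split between two waves is best. For realistic sample sizes they turn to a modification of Thompson sampling, which they simulate with two, four and ten equal waves. This leaves open what the optimal design achieves in large samples, and which calendar it calls for.

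We answer both questions, for a fixed number $k\ge3$ of equally costly treatments and fixed Beta priors with parameters at least one. Suppose wave $t$ has $N_t$ units, $M_{t-1}$ units precede it, and there are $M$ units in all. Theorem 1 shows that the optimal Bayes regret exceeds its leading term $C/M$ by an amount of order

$$\frac1{M^2}\sum_t\frac{N_t}{\sqrt{1+M_{t-1}}},$$

up to an error $O(M^{-3/2})$. The constants are uniform over all schedules, from a single wave to one unit at a time. The first wave enters this sum at its full size, so an even split is far from optimal in large samples.

Theorem 2 gives the exact constant for any fixed number of waves. Regret arises from near ties between two treatments, but the cost of having few waves arises from near ties between three. To second order, the dynamic program therefore reduces to a recursion with three Gaussian treatments, which involves neither $M$ nor the priors. The number of treatments and the priors enter only through explicit weights.

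Earlier theory for this problem concerns first-order rates. Russo (2016), Kasy and Sautmann (2021) and Ariu et al. (2021) study exponential rates at a fixed parameter. The closest work is Komiyama et al. (2021). They show that two-stage designs approach Bayes regret $C/M$, prove a lower bound smaller by a factor of 4.8, and conjecture that $C$ is sharp. We use their device of pairing parameter vectors that swap the two best treatments. Kato (2025) gives matching leading constants for two-stage designs. Our proofs recover the constant $C$, but our contribution is the next term. At first order, two suitable waves cannot be distinguished from a fully sequential experiment.

The exponents of our wave sizes, and the number $\log\log M$, are familiar from worst-case cumulative regret in batched bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019). There they describe the leading term of a different objective. Cheng et al. (2003) choose stage sizes in Bayesian trials in which participants' outcomes count. Che and Namkoong (2023), Hirano and Porter (2023) and Higbee (2026) use Gaussian limits for experiments in waves, with parameters localized at the scale of sampling error. Our priors are fixed, and each wave operates on a different scale.

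Section 2 sets up the model. Section 3 treats arbitrary schedules, and Section 4 solves the problem for a fixed number of waves. Section 5 concludes. The appendix contains the proofs of both theorems.

# 2 Setup

**Treatments and priors.** There are $k\ge3$ treatments of equal cost. Treatment $d$ yields independent Bernoulli outcomes with success rate $\theta^d$. The $\theta^d$ have independent $Beta(\alpha^d,\beta^d)$ priors with $\alpha^d,\beta^d\ge1$. Both $k$ and the priors stay fixed as the sample grows. We write $E$ for expectations under the prior and $E_\theta$ for expectations given $\theta$.

**Schedules and designs.** A schedule $\boldsymbol N=(N_1,\dots,N_T)$ lists the wave sizes, which are set in advance. Let $M_t=N_1+\dots+N_t$, with $M_0=N_0=0$ and $M=M_T$. In wave $t$, a design assigns $n_t^d$ units to treatment $d$, based on earlier outcomes and subject to $\sum_dn_t^d\le N_t$. The shares are $q_t^d=n_t^d/N_t$. After wave $T$ the design chooses a policy $d^*$.

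**Regret.** The Bayes regret of a design is

$$R=E\big[\max_d\theta^d-\theta^{d^*}\big].$$

Let $R^*(\boldsymbol N)$ be its minimum over designs. This is $E[\max_d\theta^d]$ minus the value of the dynamic program in Section 2.2 of Kasy and Sautmann (2019), with costs set to zero. Randomization cannot lower it, so we consider deterministic designs. Let $R_T^*(M)$ be the minimum of $R^*(\boldsymbol N)$ over schedules with $M$ units and at most $T$ waves.

**Ties.** Let $f_t^d$ and $F_t^d$ be the posterior density and distribution function of $\theta^d$ after wave $t$, and put $\sigma(x)=\sqrt{x(1-x)}$. For a set $S$ of two or three treatments, define

$$\rho_t^S=\int_0^1\sigma(x)^{|S|}\prod_{d\in S}f_t^d(x)\prod_{d\notin S}F_t^d(x)\,dx .$$

This is a weighted posterior density of the event that the members of $S$ tie for first place. Throughout, $P=\{i,j\}$ denotes a pair and $A$ a triple.

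Let $\nu^S$ be the corresponding measure under the prior. It is carried by vectors with $\theta^d=x$ on $S$ and $\theta^d<x$ off $S$, and has density $\sigma(x)^{|S|}\prod_df_0^d(\theta^d)$. By Bayes' rule, every nonnegative function $h$ of the history through wave $t$ satisfies

$$E[\rho_t^S\,h]=\int E_\theta[h]\,d\nu^S(\theta).\tag{2.1}$$

In particular, $\rho_t^S$ is a martingale. The leading constant is

$$C=2\sum_P\rho_0^P,$$

which equals $(k-1)/(k+1)$ for uniform priors.

# 3 The value of an arbitrary schedule

**Preview.** An experimenter who knew the two best treatments would give each half of the sample, for a regret of about $C/M$. Units assigned to other treatments are lost. Before wave $t$, the third best treatment cannot be told from the top two if it lies within about $M_{t-1}^{-1/2}$ of them. Given a near tie at the top, this has probability of order $M_{t-1}^{-1/2}$, and a constant fraction of the wave is then lost. This suggests counting lost units by

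$$L(\boldsymbol N)=\sum_{t=1}^T\frac{N_t}{\sqrt{1+M_{t-1}}}\ \ge\ \sqrt M .$$

## 3.1 Regret and the number of waves

**Theorem 1** *In the setting of Section 2, there is a constant $K$, depending only on $k$ and the priors, such that every schedule satisfies*

$$\frac{L(\boldsymbol N)}K-K\sqrt M\ \le\ M^2\Big(R^*(\boldsymbol N)-\frac CM\Big)\ \le\ K\,L(\boldsymbol N).$$

The proof is in Appendix A.2. Its main ingredient evaluates the regret from comparing two treatments, under arbitrary adaptive assignment, with error $O(M^{-3/2})$.

To optimize the schedule, define

$$a_t=\frac{1-2^{-t}}{1-2^{-T}},\qquad \Lambda=M^{a_1}.$$

Note that $a_T=1$ and $a_t-a_{t-1}/2=a_1$.

**Corollary 1** *In the setting of Section 2:*

1. *For fixed $T$, the difference $R_T^*(M)-C/M$ has exact order $M^{-3/2+1/(2^{T+1}-2)}$.*
2. *If $T$ varies with $M$, then $R_T^*(M)-R_M^*(M)=O(M^{-3/2})$ if and only if $T\ge\log_2\log M-O(1)$.*
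3. *The number of equal waves needed to reach regret $R_2^*(M)$ has exact order $M^{1/3}$.*

**Proof:** Since $L\ge\sqrt M$, each wave satisfies $1+M_t\le2L\sqrt{1+M_{t-1}}$. Iterating gives $L\ge\Lambda/2$. The schedule $M_t=\lfloor4^{t-T}M^{a_t}\rfloor$ has $L\le\sum_t2^{t-T+1}\Lambda\le4\Lambda$. Claims 1 and 2 now follow from Theorem 1. For $T$ equal waves, $M/T\le L\le M/T+2\sqrt M$, which gives claim 3. □

For one, two and three waves, the additional regret thus has order $M^{-1}$, $M^{-4/3}$ and $M^{-10/7}$.

## 3.2 A design that attains the bound

Suppose $N_1\ge4k^2$ and $M_t\ge8M_{t-1}$ for all $t$. The proof shows that other schedules can be brought to this form by merging waves. Let $\bar Y_t^d$ be the success rate of $d$ within wave $t$, and $\bar Y_t^{(2)}$ the second highest of these rates. The *two-leader design* works as follows.

1. The leaders for wave $t+1$ are the two treatments with the highest $\bar Y_t^d$. Set
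$$\omega_{t+1}^d=\Big(1+\sqrt{N_t}\,\big(\bar Y_t^{(2)}-\bar Y_t^d\big)_+\Big)^{-3/2}.$$
In wave 1 the leaders are arbitrary and $\omega_1^d=1$.
2. In wave $t$, each non-leader receives $\lceil\omega_t^dN_t/(8k)\rceil$ units.
3. Before the last wave, the leaders split the remaining units evenly. In the last wave, they split them so as to finish with equal total sample sizes, leaving at most one unit unused.
4. The final leader with fewer total successes is discarded. Of the other $k-1$ treatments, the one with the highest $\bar Y_T^d$ is chosen.

The exponent $3/2$ is large enough to keep the expected number of lost units of order $L$. It is small enough that an underestimated treatment recovers.

# 4 Optimal design with a fixed number of waves

## 4.1 A recursion with three Gaussian treatments

Consider independent beliefs $N(y^d,1/s^d)$ for $d=1,2,3$, with densities $\varphi^d$ and distribution functions $\Phi^d$. Normalize $y^3=0$, so that $y\in\mathbb R^2$. The Gaussian tie densities are

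$$g^S(y,s)=\int\prod_{d\in S}\varphi^d(u)\prod_{d\notin S}\Phi^d(u)\,du,\qquad S\subseteq\{1,2,3\}.$$

Write $g=g^{\{1,2,3\}}$, which is a probability density in $y$.

When the pair $P=\{i,j\}$ is tied, shares $q$ incur the loss

$$\ell_t^P(q)=1-q^i-q^j\quad(t<T),\qquad\ell_T^P(q)=\frac14\Big(\frac1{q^i}+\frac1{q^j}\Big)-1 .$$

In early waves only lost units matter. In the last wave, imbalance within the pair matters as well.

Let $\mathcal Q_n$ be the set of strictly positive share vectors of length $n$ that sum to one. Given $c\in(0,\infty)^{T-1}$, set $c_T=1$ and $v_T=0$. For $t=T,\dots,2$, define

$$v_{t-1}(s)=\int_{\mathbb R^2}\inf_{q\in\mathcal Q_3}\Big[\frac{c_t}{\sqrt{c_{t-1}}}\sum_Pg^P(y,s)\,\ell_t^P(q)+g(y,s)\,v_t(q)\Big]dy.\tag{4.1}$$

Finally, with $q^A$ denoting the three coordinates of $q$ in $A$, let

$$\Psi(c)=\inf_{q\in\mathcal Q_k}\Big[c_1\sum_P\rho_0^P\,\ell_1^P(q)+\sum_A\rho_0^A\,v_1(q^A)\Big].\tag{4.2}$$

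**Theorem 2** *In the setting of Section 2, fix $T\ge2$ and let $M\to\infty$.*

1. *If $N_t/M^{a_t}\to c_t\in(0,\infty)$ for all $t<T$, then*
$$R^*(\boldsymbol N)=\frac CM+\big(2\Psi(c)+o(1)\big)M^{a_1-2}.$$
2. *The function $\Psi$ attains a positive and finite minimum, and*
$$R_T^*(M)=\frac CM+\big(2\min_c\Psi(c)+o(1)\big)M^{a_1-2}.$$
3. *For optimal schedules, the vector $(N_t/M^{a_t})_{t<T}$ eventually stays in a compact subset of $(0,\infty)^{T-1}$, and all its limit points minimize $\Psi$.*

The proof is in Appendix A.3. We first reduce regret to an expected sum of the losses $\ell_t^P$. We then show that this reduced problem converges to (4.1) near three-way ties. A design that approximates (4.1) near such ties, and otherwise switches to the two-leader design, approaches the bound.

## 4.2 Two waves

**Assigning treatments.** Let $\bar g^d=\sum_{P\ni d}g^P$ be the density of a tie between $d$ and its best rival. In the last wave, the infimum in (4.1) is attained by

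$$q^d\propto\sqrt{\bar g^d}.$$

This is an allocation of the type of Neyman (1934), with tie densities in the role of variances. Since $\bar g^d\le\sum_{d'\ne d}\bar g^{d'}$, no treatment receives more than half of the wave. Modified Thompson sampling has the same property.

**Dividing the sample.** For $T=2$ we obtain $v_1(s)=b(s)/\sqrt{c_1}$, where

$$b(s)=\int_{\mathbb R^2}\Big[\frac14\Big(\sum_d\sqrt{\bar g^d}\Big)^2-\sum_Pg^P\Big]dy .$$

For first-wave shares $q$, put $D_2(q)=\sum_P\rho_0^P(1-q^i-q^j)$ and $D_3(q)=\sum_A\rho_0^A\,b(q^A)$. The objective in (4.2) becomes $c_1D_2+D_3/\sqrt{c_1}$. Given $q$, it is minimized by a first wave of size

$$N_1=\Big(\frac{D_3(q)}{2D_2(q)}\Big)^{2/3}M^{2/3}.$$

Consequently,

$$R_2^*(M)=\frac CM+\Big(6\inf_{q\in\mathcal Q_k}\big(D_2(q)D_3(q)^2/4\big)^{1/3}+o(1)\Big)M^{-4/3}.$$

# 5 Conclusion

In large experiments for policy choice, the sizes of the waves matter more than their number. Two well-sized waves eventually outperform any fixed number of equal waves, whatever algorithm assigns treatments within the latter. With a fixed number of waves, the early ones serve to find the two treatments worth comparing, and nearly the whole sample belongs in the last.

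These results concern Bayes regret with equal costs, fixed $k$ and fixed priors. They do not determine the term of order $M^{-3/2}$ for fully sequential designs. We have not evaluated the constants numerically, or assessed the accuracy of the expansion in small samples.

# A Supplementary Appendix

The constant $K$ may change from line to line. We may assume that $M$ is large, since bounded $M$ is absorbed into $K$. The variable $Z$ is standard normal, with distribution function $\Phi$.

Order the success rates as $\theta^{(1)}\ge\theta^{(2)}\ge\cdots$, and put $\Delta_2=\theta^{(1)}-\theta^{(2)}$ and $\Delta_3=\theta^{(2)}-\theta^{(3)}$. The prior densities are bounded. Hence $(\Delta_2,\Delta_3)$ has a bounded density under the prior, and $\Delta_3$ has one under each $\nu^P$.

## A.1 Comparing two treatments

Fix $P=\{i,j\}$ and a parameter with $\theta^i=\theta^j=x$, and write $\sigma=\sigma(x)$. List the outcomes from $i$ and $j$ in order of arrival as $Y_1,Y_2,\dots$. If more are needed than the design supplies, append outcomes from $i$. Define

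$$X_u=\sum_{v\le u}\varepsilon_v(Y_v-x)/\sigma,$$

where $\varepsilon_v=1$ for treatment $i$ and $\varepsilon_v=-1$ for treatment $j$. Given the outcome sequences of the other treatments, the $Y_v$ are i.i.d., and $\varepsilon_v$ depends only on earlier outcomes. Let

$$G(z,m)=4\int_0^\infty u\,e^{-u|z|-mu^2/2}\,du,\qquad V(z,r,m)=E\,G\big(z+\sqrt{m-r}\,Z,\,m\big).$$

Direct integration gives $V(0,0,m)=2/m$. The integrand of $G$ solves the backward heat equation except at the kink $z=0$. Accounting for the kink gives

$$-\partial_mV(z,r,m)=2m^{-3/2}(m-r)^{-1/2}e^{-z^2/(2(m-r))}.\tag{A.1}$$

For $r\le M/2$ and $3M/4\le m\le M$, this lies between $2M^{-2}e^{-2z^2/M}$ and $KM^{-2}$.

In the next two lemmas, $H$ is the history through some wave, and $r$ is the number of outcomes from $P$ in $H$. The integer $m\ge r$ is determined by $H$ and lies in $[3M/4,M]$.

**Lemma 1** $\big|E_\theta[G(X_m,m)\mid H]-V(X_r,r,m)\big|\le K\sigma^{-2}M^{-3/2}$.

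**Proof:** We use Lindeberg's method for martingales, as in Bolthausen (1982). Condition on $H$, and relabel time so that $X$ starts at $z$ and takes $n=m-r$ steps. For a function $h$, let $h_v=Eh(\cdot+\sqrt vZ)$. Then

$$Eh(X_n)-h_n(z)=\sum_{u=1}^nE\big[h_{n-u}(X_u)-h_{n-u}(X_{u-1}+Z)\big].$$

The increments have conditional mean 0, variance 1 and third absolute moment at most $1/\sigma$. So only third-order Taylor remainders survive.

If $h$ is 1-Lipschitz, then $|h_v'''|\le K/v$ and the term $u=n$ is at most 2. The sum is then at most $K\log(2+n)/\sigma$ in absolute value. Applying this bound at time $u$ to tent functions gives, for $w>0$,

$$\sup_aP(|X_u-a|\le w)\le\frac{Kw}{\sqrt u}+\frac{K\log(2+n)}{\sigma w}.$$

Now take $h=|\cdot|$, for which $|h_v'''(z)|\le Kv^{-1}e^{-z^2/(4v)}$. Up to the sign $\varepsilon_u$, each increment is independent of the past. The term with $v=n-u\ge1$ is therefore bounded by

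$$\frac K{\sigma v}\sup_aE\,e^{-(X_{u-1}-a)^2/(4v)}\le\frac K{\sigma v}\Big(\sqrt{\frac vn}+\frac{\log(2+n)}{\sigma n^{1/4}}\Big).$$

For $u-1\ge n/2$, this inequality follows by covering the line with intervals of length $w=\max(\sqrt v,n^{1/4})$. For smaller $u$ it is trivial. Summing over $u$ bounds the error for $|\cdot|$ by $K/\sigma^2$.

Finally, $G(z,m)$ is a constant multiple of $m^{-3/2}|z|$ plus a function whose second derivative is $Km^{-5/2}$-Lipschitz. The latter contributes an error of at most $Knm^{-5/2}/\sigma$. □

Apply Lemma 1 with $m=M$, both to $H$ and to the empty history. Since $\int\sigma^{-2}d\nu^P\le K$, we obtain the baseline

$$\sum_P\int E_\theta V(X_r,r,M)\,d\nu^P=\frac CM+O(M^{-3/2}).\tag{A.2}$$

**Lemma 2** *Let $\mathcal E$ be an event determined by $H$, on which the design gives $P$ at most $m$ units in total. Put $I=\int E_\theta[\mathbf 1_{\mathcal E}V(X_r,r,m)]\,d\nu^P$.*

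1. *Let $\mathcal F$ be the event that $P$ consists of the two best treatments and $d^*$ is not the best. Then $E[|\theta^i-\theta^j|\mathbf 1_{\mathcal E\cap\mathcal F}]\ge I-KM^{-3/2}$.*
2. *Suppose that on $\mathcal E$ each member of $P$ receives exactly $m/2$ units, and the one with fewer successes is discarded. Let $\mathcal F'$ be the event that the discarded treatment is the best of all $k$. Then $E[|\theta^i-\theta^j|\mathbf 1_{\mathcal E\cap\mathcal F'}]\le I+KM^{-3/2}$.*

**Proof:** Complete the data on $P$ to exactly $m$ outcomes. Pair each $\theta$ having $\theta^i>\theta^j$ with the vector $\theta'$ that swaps these coordinates. The two error probabilities on $\mathcal E$ sum to at least $\int_{\mathcal E}\min(dP_\theta,dP_{\theta'})$. In claim 2 equality holds, because comparing successes is then the likelihood ratio test.

Write $\operatorname{logit}\theta^i=\operatorname{logit}x+\eta$ and $\operatorname{logit}\theta^j=\operatorname{logit}x-\eta$, with $\eta>0$.

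Consider first $\eta\le1$. Up to factors $e^{O(\eta)}$, we have $\theta^i-\theta^j=2\sigma^2\eta$ and $d\theta^id\theta^j=2\sigma^2dx\,d\eta$, and the prior densities at $\theta$ and $\theta'$ equal that at the tie $(x,x)$. The second derivative of the Bernoulli log-partition function also changes by at most a factor $e^\eta$ over the relevant range. The smaller of the two likelihood ratios relative to the tie therefore lies between the two values

$$\exp\big(-\sigma\eta|X_m|-\tfrac12m\sigma^2\eta^2e^{\pm\eta}\big).$$

The other coordinates must lie below $\theta^j$ in claim 1, and below $\theta^i$ in claim 2. Requiring instead that they lie below $x$ changes their prior probability by at most $K\eta$. Making this change and dropping all factors $e^{O(\eta)}$ costs at most

$$K\int_0^1\sigma^4\int_0^\infty\eta\,(\eta+M\sigma^2\eta^3)\,e^{-M\sigma^2\eta^2/K}\,d\eta\,dx\le KM^{-3/2}.$$

The same bound covers extending the simplified integral to $\eta>1$. After substituting $u=\sigma\eta$, what remains is $\int E_\theta[\mathbf 1_{\mathcal E}G(X_m,m)]\,d\nu^P$. By Lemma 1 this equals $I+O(M^{-3/2})$, which proves claim 1.

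For claim 2 we must also bound the actual contribution of $\eta>1$. There, either $\theta^i>e\theta^j$ or $1-\theta^j>e(1-\theta^i)$. In the first case, each outcome from $P$ multiplies the Hellinger affinity of $P_\theta$ and $P_{\theta'}$ by at most $e^{-\theta^i/K}$. The contribution is thus at most $K\int_0^1u^2e^{-Mu/K}du=O(M^{-3})$. The second case is symmetric. □

## A.2 Proof of Theorem 1

**1. Units assigned outside a tied pair raise regret.**

Let $\tau$ be the last wave with $M_{\tau-1}\le M/2$, and let $H$ be the history before it. Put $W_t^P=N_t-n_t^i-n_t^j$ and $W^P=\sum_{t\le\tau}W_t^P$. The latter is determined by $H$.

Apply claim 1 of Lemma 2 to each pair, with $\mathcal E$ the sure event and $m=M-\min(W^P,\lfloor M/4\rfloor)$. By (A.1) and (A.2),

$$M^2\Big(R-\frac CM\Big)\ge\frac1K\sum_{t\le\tau}\sum_P\int E_\theta\big[W_t^P\,\mathbf 1(X_r^2\le50M)\big]d\nu^P-K\sqrt M .$$

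Since $E_\theta X_r^2\le M/2$, the indicator vanishes with probability at most $1/100$.

**2. Every design loses order $L$ units.**

Fix $t\le\tau$. Let $\bar\theta$ have its first three coordinates equal to $x\in[1/2,2/3]$, and any others in $[1/5,1/4]$. For $P\subset\{1,2,3\}$, obtain $\theta_P$ from $\bar\theta$ by lowering the remaining member of $\{1,2,3\}$ by $u$, where $0<u<u_0/\sqrt{1+M_{t-1}}$.

The laws of the first $t-1$ waves under $\theta_P$ and $\bar\theta$ have Kullback–Leibler divergence at most $Ku_0^2$. For a small constant $u_0$, Pinsker's inequality bounds their total variation distance by $1/100$. Every assignment satisfies $\sum_{P\subset\{1,2,3\}}W_t^P\ge N_t$. Hence

$$\sum_{P\subset\{1,2,3\}}E_{\theta_P}\big[W_t^P\,\mathbf 1(X_r^2\le50M)\big]\ge0.94\,N_t .$$

The densities of the $\nu^P$ are bounded below at these parameters. Integrating over $u$ and $\bar\theta$ shows that wave $t$ contributes at least $N_t/(K\sqrt{1+M_{t-1}})$ in Step 1. The waves after $\tau$ add at most $\sqrt{2M}$ to $L$. This proves the lower bound.

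**3. For the upper bound, we may assume $N_1\ge4k^2$ and $M_t\ge8M_{t-1}$.**

Merging waves only restricts the design. First delete all boundaries $M_t\in(0,4k^2)$, which multiplies $L$ by at most $K$. Then work backward from $M$. Having kept a boundary $b$, keep next the largest boundary $b'\le b/8$.

If $b'\ge b/16$, the merged wave contributes at most $4\sqrt b$ to $L$. Otherwise the original wave starting at $b'$ has at least $b/16$ units, and the merged wave contributes at most 16 times as much as that wave did. The terms $4\sqrt b$ sum to $O(\sqrt M)$. So $L$ again grows by at most a constant factor.

We now use the two-leader design. There are $O(\log M)$ waves, and in each of them

$$\omega_t^dN_t/(8k)\le n_t^d\le\omega_t^dN_t+1.$$

The final leaders receive at least $3M/4$ units in total.

**4. Estimation errors have bounded moments.**

Fix $\theta$, and let $\gamma^d=(\theta^{(2)}-\theta^d)_+$. Set $\zeta_0=0$ and

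$$\zeta_t=\sqrt{N_t}\,\max_d\big(|\bar Y_t^d-\theta^d|-\gamma^d/4\big)_+ .$$

Then $\sqrt{N_t}\,|\bar Y_t^{(2)}-\theta^{(2)}|\le\zeta_t$, and so

$$\tfrac34\sqrt{N_t}\gamma^d-2\zeta_t\le\sqrt{N_t}\big(\bar Y_t^{(2)}-\bar Y_t^d\big)_+\le\tfrac54\sqrt{N_t}\gamma^d+2\zeta_t.\tag{A.3}$$

By Hoeffding's inequality, $\Xi_t=\max_d\sqrt{n_t^d}\,|\bar Y_t^d-\theta^d|$ has bounded moments of all orders. The lower bound on $n_{t+1}^d$ and Young's inequality give

$$\begin{aligned}\sqrt{N_{t+1}}\,|\bar Y_{t+1}^d-\theta^d|&\le\sqrt{8k}\;\Xi_{t+1}\big(1+\tfrac54\sqrt{N_t}\gamma^d+2\zeta_t\big)^{3/4}\\&\le K\Xi_{t+1}^4+\tfrac15\big(1+\tfrac54\sqrt{N_t}\gamma^d+2\zeta_t\big).\end{aligned}$$

Since $N_t\le N_{t+1}$, it follows that $\zeta_{t+1}\le K\Xi_{t+1}^4+\frac15+\frac25\zeta_t$. Every moment of $\zeta_t$ is therefore bounded, uniformly in $t$, $\theta$ and the schedule.

**5. Discarding a leader costs at most $C/M+KL/M^2$.**

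If the best treatment is discarded, the resulting loss is at most the gap between the two final leaders. Apply claim 2 of Lemma 2, with $H$ the history before wave $T$ and $\mathcal E$ the event that these leaders form $P$. By (A.1) and (A.2), the expected loss is at most

$$\frac CM+\frac K{M^2}\sum_t\sum_P\int E_\theta[W_t^P]\,d\nu^P+KM^{-3/2}.$$

Under $\nu^P$, treatments outside $P$ have $\gamma^d\ge\Delta_3$. So (A.3) gives

$$W_t^P\le K+KN_t(1+\zeta_{t-1})^{3/2}\big(1+\sqrt{N_{t-1}}\,\Delta_3\big)^{-3/2}.\tag{A.4}$$

Taking expectations, integrating over $\Delta_3$ and summing over $t$ yields at most $KL$.

**6. The final choice costs at most $KL/M^2$.**

Let $d$ be the best treatment that is not discarded, so that $\gamma^d=0$. Let $\Xi$ be $M^{-1/2}$ times the largest absolute centered partial sum among the first $M$ outcomes of any treatment. Then $\zeta=\zeta_{T-1}+\zeta_T+\Xi$ has bounded moments.

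Suppose $\theta^{d^*}<\theta^d$. Since $\bar Y_T^{d^*}\ge\bar Y_T^d$ and $\gamma^{d^*}\le\theta^d-\theta^{d^*}$, we have $\theta^d-\theta^{d^*}\le K\zeta/\sqrt M$. Two further bounds hold.

- $\sqrt M\Delta_2\le K\zeta$. Either $d$ is the best treatment, or the best treatment lost the comparison of the leaders.
- $\sqrt{N_{T-1}}\Delta_3\le K\zeta$. Either $d^*$ or the discarded leader is outside the top two. In the first case $\Delta_3\le\theta^d-\theta^{d^*}$. In the second, (A.3) applies to that leader.

Consequently,

$$\theta^d-\theta^{d^*}\le K(1+\zeta)^5M^{-1/2}\big(1+\sqrt M\Delta_2\big)^{-2}\big(1+\sqrt{N_{T-1}}\,\Delta_3\big)^{-2}.\tag{A.5}$$

The expectation of this bound is at most $K/(M\sqrt{1+N_{T-1}})\le KL/M^2$. □

## A.3 Proof of Theorem 2

In Steps 1–4, $N_t/M^{a_t}\to c_t$. Thus

$$N_{t-1}=o(N_t),\qquad\sqrt M=o(\Lambda),\qquad\frac{N_t}{\Lambda\sqrt{N_{t-1}}}\to\frac{c_t}{\sqrt{c_{t-1}}}\quad(t\ge2).$$

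Write $H_t$ for the history through wave $t$. We apply Appendix A.1 with $H=H_{T-1}$. Constants may now depend on $T$ and $c$.

**1. Regret is bounded below by a sum of the losses $\ell_t^P$.**

Fix $P$, and put $\lambda=(1-a_{T-1})/4$. Call $(\theta,H_{T-1})$ *typical* if $x\in[M^{-1/4},1-M^{-1/4}]$ and the success counts of $i$ and $j$, centered at rate $x$, are at most $\sigma M^{1/2-\lambda}$ in absolute value. By Bernstein's maximal inequality and the weight $\sigma^2$ in $\nu^P$, the atypical set has measure $O(M^{-1/2})$ under $\nu^P\otimes P_\theta$. Since $V\le K/M$, it contributes $O(M^{-3/2})$ below. On the typical set,

$$X_r=o(\sqrt M),\qquad V(X_r,r,M)=(2+o(1))/M.\tag{A.6}$$

For $\delta>0$, define

$$\tilde\ell^P(q)=\Big[\frac14\Big(\frac1{q^i+\delta}+\frac1{q^j+\delta}\Big)-1-\delta\Big]_+ .$$

Let $\mathcal E=\{\tilde\ell^P(q_T)>0\}$ and $W=\sum_{t<T}W_t^P$, so that $W=o(M)$. We claim that the regret incurred when $P$ consists of the two best treatments is at least

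$$\int E_\theta\Big[V(X_r,r,M)+\frac{2-o(1)}{M^2}\big(W+M\tilde\ell^P(q_T)\big)\Big]d\nu^P-O(M^{-3/2}),\tag{A.7}$$

uniformly over designs. On the complement of $\mathcal E$, this follows from Lemma 2 with $m=M-W$, together with (A.1) and (A.6).

On $\mathcal E$, condition on $H_{T-1}$. Give the experimenter free outcomes, so that each $d\in P$ has $m^d=\lceil(q_T^d+\delta)M\rceil$ in the last wave. Put $w=1/m^i+1/m^j$, and use the coordinates

$$\theta^i=x+\frac h{wm^i},\qquad\theta^j=x-\frac h{wm^j},$$

which have Jacobian one. For a constant $B$, restrict to $|h|\le B\sigma/\sqrt M$, to typical ties, and to other coordinates below $x-B/\sqrt M$. The last restriction removes $\nu^P$-measure $O(M^{-1/2})$.

On this set, the prior density and the likelihood of $H_{T-1}$ at $\pm h$ are $1+o(1)$ times their values at $h=0$. Because $M\sigma^2\to\infty$ uniformly, the last-wave log-likelihood ratio between $h$ and $-h$ is asymptotically normal with variance $4h^2/(\sigma^2w)$. So the two error probabilities sum to at least $2\Phi(-|h|/(\sigma\sqrt w))-o(1)$. Moreover, on $\mathcal E$,

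$$\int_0^\infty2h\,\Phi\Big(-\frac h{\sigma\sqrt w}\Big)dh=\frac{\sigma^2w}2=\sigma^2\,\frac{2+o(1)}M\big(1+\delta+\tilde\ell^P(q_T)\big).$$

For large $B$, the slack $\delta$ absorbs the truncation at $B$, the term $W/M$ and the error in (A.6). This proves (A.7).

Now sum over $P$, use (A.2) and (2.1), and let $\delta\to0$ slowly with $M$. We obtain

$$\frac{M^2}2\Big(R-\frac CM\Big)\ge(1-o(1))J-o(\Lambda),\qquad J=\sum_{t=1}^TN_t\,E\Big[\sum_P\rho_{t-1}^P\ell_t^P(q_t)\Big],\tag{A.8}$$

where $\ell_T^P$ is replaced by $\tilde\ell^P$ in $J$.

**2. Beliefs and transitions have Gaussian limits near a three-way tie.**

Fix a triple $A$, and label its members $1,2,3$. Let $\hat\theta_t^d$ be the cumulative success rates, and put $y_t^d=\sqrt{N_t}(\hat\theta_t^d-\hat\theta_t^3)/\sigma(\hat\theta_t^3)$ for $d\in A$. A sequence of histories $H_t$, indexed by $M$, *converges to $(x,y,s)$* if:

- the sample sizes in $A$, divided by $N_t$, tend to $s\in(0,\infty)^3$;
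- $\hat\theta_t^3\to x\in(0,1)$ and $y_t\to y$;
- the other treatments have diverging sample sizes, and success rates with limits below $x$.

By Stirling's formula, the rescaled Beta posterior densities in $A$ then converge to normal densities, uniformly and in $L^1$. For $P\subset A$, this gives

$$\frac{\rho_t^P}{\sigma(x)\sqrt{N_t}}\to g^P(y,s),\qquad\frac{\rho_t^A}{\sigma(x)N_t}\to g(y,s).\tag{A.9}$$

Let $Q^A$ be the law of the experiment when $\theta$ is drawn from $\nu^A/\rho_0^A$. By (2.1), its conditional law given $H_{t-1}$ has density $\rho_t^A/\rho_{t-1}^A$ relative to the prior predictive law.

Suppose that $t=1$ or that $H_{t-1}$ converges. Suppose also that wave $t$ has shares tending to $s\in(0,\infty)^3$ on $A$, and to positive limits on all treatments if $t=1$. Under $Q^A$, the three success rates are exactly equal, and earlier waves are negligible on the scale of wave $t$. By the central limit theorem, $y_t$ converges in distribution to the density $g(\cdot,s)$. The other success rates stay below the common one in the limit. By Skorokhod's representation, we may take $H_t$ to converge almost surely in the above sense.

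**3. Every sequence of designs has $\liminf J/\Lambda\ge\Psi(c)$.**

Let $J_t(H_{t-1},n)$ be the smallest conditional expectation of the terms after wave $t$ in $J$, given $H_{t-1}$ and an assignment $n$ in wave $t$. We allow $n$ to exceed the size of the wave. Increasing $n$ cannot raise $J_t$, since extra outcomes can be ignored and the $\rho^P$ are martingales.

We prove the following by backward induction on $t\ge2$. If $H_{t-1}$ converges and $n^A/N_t\to s\in(0,\infty)^3$, then

$$\liminf\frac{J_t(H_{t-1},n)}{\Lambda\rho_{t-1}^A}\ge v_t(s).\tag{A.10}$$

For $t=T$, both sides are zero. For $t<T$, the ratio is the conditional $Q^A$-expectation of $U/(\Lambda\rho_t^A)$, where

$$U=\min_q\Big[N_{t+1}\sum_P\rho_t^P\ell_{t+1}^P(q)+J_{t+1}(H_t,N_{t+1}q)\Big].$$

Take $H_t$ converging to $(x,y,s)$, and pass to a subsequence on which the minimizers converge. Raise their limit on $A$ to a vector $q'$ summing to one. This can only lower the losses $\ell_{t+1}^P$ for $P\subset A$.

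If $t+1<T$, add free outcomes so that the shares on $A$ tend to $q'+\epsilon$, for some $\epsilon>0$. By (A.9) and the induction hypothesis,

$$\liminf\frac U{\Lambda\rho_t^A}\ge\frac{c_{t+1}}{\sqrt{c_t}}\sum_{P\subset A}\frac{g^P}g\,\ell_{t+1}^P(q')+v_{t+1}(q'+\epsilon).$$

Rescaling $y$ in (4.1) shows that $v_{t+1}(\kappa s)\ge\kappa^{-1/2}v_{t+1}(s)$ for $\kappa\ge1$. The vector $q''=(q'+\epsilon)/(1+3\epsilon)$ lies in $\mathcal Q_3$ and satisfies $\ell_{t+1}^P(q'')\le\ell_{t+1}^P(q')+\epsilon$. Letting $\epsilon\to0$, the lower limit is at least the integrand defining $v_t(s)$, divided by $g(y,s)$.

If $t+1=T$, the same conclusion follows directly from $\delta\to0$, since a vanishing share on $A$ makes the loss diverge. In both cases, Fatou's lemma and Step 2 give (A.10).

For the first wave, pass to a subsequence with convergent shares, and add $\epsilon N_1$ free outcomes to every treatment. Partition the histories by the triple $A$ with the highest observed success rates. The cell of $A$ has $Q^A$-probability tending to one, so the same argument applies to each cell, with weight $\rho_0^A$. Sum over $A$, renormalize the shares and let $\epsilon\to0$. This gives $\liminf J/\Lambda\ge\Psi(c)$.

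With (A.8), this is the lower bound in claim 1. Theorem 1 then shows that $\Psi(c)$ is finite.

**4. The bound is attained.**

Fix $\epsilon>0$. Choose first-wave shares in $\mathcal Q_k$ within $\epsilon$ of the infimum in (4.2). Let $A$ be the three treatments that perform best in wave 1. Constants $B_1,\dots,B_{T-1}$ will be chosen below.

Every experiment starts *on track*. It remains on track after wave $t<T$ if $y_t\in[-B_t,B_t]^2$ and the rates $\hat\theta_t^d$ in $A$ lie in $[1/B_t,1-1/B_t]$ and exceed all other rates by $1/B_t$.

While the experiment is on track, wave $t+1$ goes to $A$ alone, with shares $q_{t+1}(y_t,q_t^A)\in\mathcal Q_3$, up to rounding. We take this function to be constant on each of finitely many rectangles. We choose it so that the bracket in (4.1), integrated over the square, is within $\epsilon$ of the integrated infimum. This is possible because the $g^S$ are positive and continuous.

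If the experiment is still on track after wave $T-1$, it chooses the member of $A$ that performs best in wave $T$. If it first leaves the track after wave $t$, it switches to the two-leader design. That design runs on all treatments if $t=1$, and on $A$ otherwise.

At every $\theta$, the probability of being on track after wave 1 while $A$ is not the true top three is exponentially small in $N_1$. We disregard this event.

*Leaving the track is cheap.* Suppose the switch occurs after wave $t$. Step 4 of Appendix A.2 applies from wave $t$ on. Its constants depend on the smallest share used so far, but not on $B_t$. Use (A.4) for the later waves, and $M^2$ times (A.5) for the final choice. By the Cauchy–Schwarz inequality, their expectations on the switching event are at most

$$O(1)+K\,P_\theta(\text{switch after wave }t)^{1/2}\times(\text{the nonrandom factors in these bounds}).$$

These factors integrate to $O(\Lambda)$, under $\nu^P$ for (A.4) and under the prior for (A.5). For large $B$, all but an arbitrarily small multiple of $\Lambda$ comes from parameters with

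$$\sqrt{N_t}(\Delta_2+\Delta_3)\le B,\qquad\theta^{(1)}\in[1/B,1-1/B],\qquad\theta^{(3)}-\theta^{(4)}\ge1/B,$$

where the last condition is void if $k=3$. On these parameters, Chebyshev's inequality makes the switching probability uniformly small once $B_t$, and then $M$, are large. We can therefore choose $B_1,B_2,\dots$ in turn so that each switching event contributes at most $\epsilon\Lambda$.

*The last wave on track.* Bound regret by the sum of pairwise errors involving the best treatment. For $P\subset A$, consider the posterior density of $h=\theta^i-\theta^j$, jointly with the event that the best treatment is in $P$. By the normal limit in Step 2, it equals $(1+o(1))\rho_{T-1}^P/\sigma^2$ for $h=O(M^{-1/2})$, and is $O(\sqrt{N_{T-1}})$ everywhere.

Let $w=(1/q_T^i+1/q_T^j)/M$. The pairwise error probability is $\Phi(-|h|/(\sigma\sqrt w))+o(1)$, and Hoeffding's inequality gives an integrable envelope. By dominated convergence, conditional regret is at most

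$$\frac{2+o(1)}M\sum_{P\subset A}\rho_{T-1}^P\big(1+\ell_T^P(q_T)\big),$$

uniformly over histories on track. By (A.9), $E[\rho_{T-1}^P\mathbf 1(\text{on track})]=O(N_{T-1}^{-1/2})=O(\Lambda/M)$. Hence, by (A.6) and (2.1), the part of this bound without $\ell_T^P$ matches the contribution of these histories to (A.2), up to $o(\Lambda/M^2)$.

*Adding up.* On histories that leave the track, apply claim 2 of Lemma 2 as before. The units lost while on track number $o(M)$, so by (A.1) each costs at most $(2+o(1))/M^2$. Altogether,

$$\frac{M^2}2\Big(R-\frac CM\Big)\le(1+o(1))\sum_{t=1}^TN_t\,E\Big[\mathbf 1(\text{on track after }t-1)\sum_P\rho_{t-1}^P\ell_t^P(q_t)\Big]+(K\epsilon+o(1))\Lambda,$$

where $P\subset A$ for $t\ge2$, and $K$ does not depend on $\epsilon$.

Change measure to $Q^A$ in the terms with $t\ge2$, and divide by $\Lambda$. By (A.9), the integrands are bounded and converge uniformly on track. By Step 2, $(y_1,\dots,y_{T-1})$ converges in distribution to the chain with transition densities $g(\cdot,q_t^A)$. The boundaries of the rectangles are null sets for this chain. Backward induction in (4.1) now bounds the upper limit by $\Psi(c)+K\epsilon$. Since $\epsilon$ is arbitrary, claim 1 follows.

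**5. Optimal schedules have the stated form.**

By Theorem 1 and Corollary 1, an optimal schedule has $L\le K\Lambda$. Hence $N_t\le K\Lambda\sqrt{1+M_{t-1}}$ for every $t$. Forward induction gives $M_t\le KM^{a_t}$. Backward induction from $M_T=M$ then gives $N_t\ge M^{a_t}/K$.

The normalized wave sizes therefore stay in a compact subset of $(0,\infty)^{T-1}$. Along a subsequence converging to $c^*$, claim 1 shows that $M^2(R_T^*(M)-C/M)/\Lambda\to2\Psi(c^*)$. Claim 1 also bounds this limit by $2\Psi(c)$ for every $c$. So $c^*$ minimizes $\Psi$, and the whole sequence has the same limit. That limit is positive and finite by Corollary 1. □
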